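\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ \ }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
{\bf A UNIVERSAL DAMPING RATIO FOR STRICTLY POSITIVE REAL SYNTHESIS\\
OF COMPACT CONVEX POLYNOMIAL FAMILIES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Robust strictly positive real (SPR) synthesis asks for one numerator whose ratio with every member of a polynomial family is SPR. Robust stability does not guarantee such a numerator, even for interval families. This paper shows that a fixed amount of damping does. Consider a compact convex family of monic real polynomials of degree $n$ in which every root of every member has damping ratio at least $\cos(\pi/8)\approx0.924$. We prove that the family has a common weak SPR numerator of degree $n-1$ and a common SPR numerator of degree $n$. The bound does not depend on the order, the number of vertices or the moduli of the roots. The numerators are given by a closed formula and one spectral factorization. In the other direction, for every $n\ge5$ and every positive $\zeta<1-1/\sqrt2\approx0.293$, we construct a triangle of polynomials of degree $n$ with damping ratio at least $\zeta$ and no common SPR numerator. The best constant lies between these two numbers; we do not determine it.

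\section{Introduction}

Convergence proofs in adaptive control and output error identification require a transfer function with an uncertain denominator to be strictly positive real (SPR). This led Dasgupta and Bhagwat [2] to ask for a fixed numerator that works for a whole family of denominators. Anderson et al.\ [3] showed that a stable polytope always admits a rational filter, possibly of high order. Bianchini, Tesi and Vicino [4] bounded the filter order for ellipsoids, and Henrion [5] expressed the search for a polynomial numerator by linear matrix inequalities. Wang and Yu [1] introduced weak SPR (WSPR) regions, enclosed each of them in a box, and proposed to find a common numerator by gridding. They exhibited a stable triangle of cubics whose WSPR regions have no common point, and conjectured that stable segments and stable interval families always have a common SPR numerator. The conjecture holds for segments [6,7]. For monic interval families, Xu et al.\ [8,9] showed that it holds up to order nine and fails from order ten on. They also proved it in every order for boxes whose interior coefficient intervals have endpoint ratio at most $10^{-5}$.

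These existence theorems for polynomial numerators restrict the order or the shape of the family. One classical theorem restricts neither. A compact convex family of monic polynomials with only negative real roots has a common interlacer [10--12], and a common interlacer is a common WSPR numerator. This argument depends on ordering the roots along a line. It does not extend directly by perturbation, because moving complex roots to the real axis can change the phase by an amount proportional to the order. We therefore ask whether some damping ratio less than one guarantees a common numerator for compact convex families of all orders.

This paper shows that $\cos(\pi/8)$ is such a damping ratio. We use as coordinates the ratios of consecutive coefficients of $|b(j\omega)|^2$, where $b$ is the numerator. We first show that, in these coordinates, the SPR and WSPR regions of a well damped polynomial contain explicit boxes. We then prove that the boxes of two such polynomials meet if the segment between them is also well damped. Since pairwise intersecting boxes have a common point, this gives the main result (Theorem 4) and a design procedure that needs no search. In particular, the conjecture of [1] holds in every order for interval families with damping ratio at least $\cos(\pi/8)$. Finally, we show that for general convex families the constant cannot be lowered below $1-1/\sqrt2$ (Theorem 5).

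\section{Preliminaries}

Let $H^n$ be the set of monic real polynomials of degree $n$ that are Hurwitz, that is, have all their roots in the open left half plane. For $0<\theta<\pi/2$ put
\[
S_\theta=\{-re^{j\varphi}:\ r>0,\ |\varphi|\le\theta\},
\]
and let $H^n_\theta$ consist of the members of $H^n$ with all their roots in $S_\theta$. A family has {\it damping ratio at least} $\cos\theta$ if it is contained in $H^n_\theta$. The coefficient of $t^k$ in a polynomial $X(t)$ is written $X_k$; it is zero if $k<0$ or $k>\deg X$.

\hd{Definition 1} Let $a\in H^n$, and let $b$ be a real polynomial with $\re[b(j\omega)/a(j\omega)]>0$ for all real $\omega$. Following [1], we call $b/a$ SPR if $\deg b=n$, and WSPR if $\deg b=n-1$. The corresponding sets of numerators are the SPR region $\Omega_a$ and the WSPR region $\Omega^W_a$.

\hd{Definition 2} If $a\in H^n$ has roots $s_1,\dots,s_n$, its {\it magnitude polynomial} is $A(t)=\prod_i(t+s_i^2)$. Thus
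\[
A(-s^2)=a(s)a(-s),\qquad A(\omega^2)=|a(j\omega)|^2 .
\]
When $A_0,\dots,A_n$ are positive, we put
\[
\rho_k(a)=A_{k-1}/A_k\quad(1\le k\le n),\qquad \rho_0(a)=0,\qquad \rho_{n+1}(a)=\infty .
\]

If $a\in H^n_{\pi/8}$, the roots of $A$ lie in $S_{\pi/4}$. Then $A$ is Hurwitz and its coefficients are positive.

\hd{Definition 3} For $\sigma=(\sigma_1,\dots,\sigma_m)$ with positive entries, let
\begin{equation}\label{B}
B(t)=t^m+\sigma_mt^{m-1}+\sigma_m\sigma_{m-1}t^{m-2}+\dots+\sigma_m\cdots\sigma_1 .
\end{equation}
Since $B>0$ on $[0,\infty)$, there is a unique $b_\sigma\in H^m$ with $|b_\sigma(j\omega)|^2=B(\omega^2)$. Its roots are the left half plane roots of $B(-s^2)$. Note that $B_{k-1}/B_k=\sigma_k$.

\medskip
We use the following known facts.

\hd{Property 1 (Bode [13])} Let $a\in H^n$, $b\in H^m$ and $G(\omega)=d\log|b(j\omega)/a(j\omega)|/d\log\omega$. The continuous argument that vanishes at $\omega=0$ satisfies, for $\omega>0$,
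\[
\arg\frac{b(j\omega)}{a(j\omega)}=\frac1\pi\int_{-\infty}^{\infty}G(\omega e^u)\log\coth\frac{|u|}2\,du .
\]
The kernel $\frac1\pi\log\coth\frac{|u|}2$ is positive and has integral $\pi/2$.

\hd{Property 2 (Hermite--Biehler [14])} If $f(t^2)+tg(t^2)$ is a nonconstant real Hurwitz polynomial, all roots of $f$ and of $g$ are simple and negative.

\hd{Property 3 ([10--12])} Let $f,g$ be real polynomials of degree $d$ with positive leading coefficients, and suppose that all their convex combinations have only real roots. Then there is a monic polynomial of degree $d-1$ whose roots weakly interlace those of $f$ and those of $g$.

\hd{Property 4 (Schoenberg [15])} If a real polynomial $\phi$ with $\phi(0)>0$ has all its roots in $S_{\pi/4}$, then all minors of order at most three of the Toeplitz matrix $(\phi_{i-k})_{i,k\ge0}$ are nonnegative.

\hd{Property 5} A nonzero real rational function that is analytic with nonnegative real part in the open right half plane has no zero there. At infinity it is asymptotic to $cs^d$ with $c>0$ and $|d|\le1$. SPR and WSPR functions have positive real part in the closed right half plane.

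\section{Boxes inside SPR Regions}

The box found in [1] contains the WSPR region. We begin with a box that is contained in it.

\hd{Theorem 1} Let $a\in H^n$ have $A_0,\dots,A_n>0$, and let $m=n-1$ or $m=n$. Suppose that the positive numbers $\sigma_1,\dots,\sigma_m$ satisfy
\begin{equation}\label{box}
\rho_{k-1}(a)\le\sigma_k\le\rho_{k+1}(a),\qquad 1\le k\le m .
\end{equation}
Then $b_\sigma\in\Omega^W_a$ if $m=n-1$, and $b_\sigma\in\Omega_a$ if $m=n$.

\hd{Proof} Consider the two pairs $(X,Y)=(tA,B)$ and $(X,Y)=(tB,A)$. For each pair, the quotients $X_k/Y_k$, $0\le k\le\deg X$, form a nondecreasing sequence in $[0,\infty]$. Indeed, for $1\le k\le m$,
\[
\frac{A_{k-2}}{B_{k-1}}\le\frac{A_{k-1}}{B_k}\iff\rho_{k-1}\le\sigma_k,
\qquad
\frac{B_{k-1}}{A_k}\le\frac{B_k}{A_{k+1}}\iff\sigma_k\le\rho_{k+1},
\]
and the remaining quotients of the first pair are infinite. Hence every term on the right side of
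\[
t(X'Y-XY')=\sum_{i<k}(k-i)(X_kY_i-X_iY_k)\,t^{i+k}
\]
is nonnegative for $t>0$. The term with $i=0$, $k=1$ is positive. So $tA/B$ and $tB/A$ have positive derivatives on $(0,\infty)$, which means that
\[
\left|\frac{d\log(B/A)}{d\log t}\right|<1 .
\]
At $t=\omega^2$ this derivative is the function $G(\omega)$ of Property 1. Therefore $|\arg[b_\sigma(j\omega)/a(j\omega)]|<\pi/2$ for $\omega>0$. The ratio is positive at $\omega=0$, and negative frequencies follow by conjugation. \eop

Two boxes of the form (\ref{box}) meet when $\rho_{k-1}$ of either polynomial is at most $\rho_{k+1}$ of the other. To derive these inequalities from damping, we first show that the ratios of a single well damped polynomial vary regularly with $k$. For polynomials $A$ with negative real roots, the next statement is equivalent to the cubic inequalities of Hillion and Johnson [16]. We need it for roots in a sector.

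\hd{Theorem 2} If $a\in H^n_{\pi/8}$, the two sequences
\[
0,\ \rho_1,\ \rho_2,\ \dots,\ \rho_n
\qquad\mbox{and}\qquad
0,\ 1/\rho_n,\ 1/\rho_{n-1},\ \dots,\ 1/\rho_1
\]
are convex and strictly increasing.

\hd{Proof} The second sequence is the first one formed for the reversed polynomial $t^nA(1/t)$, whose roots also lie in $S_{\pi/4}$. A convex sequence whose first difference is positive is strictly increasing. It therefore suffices to prove that the first sequence is convex. Dividing by $A_0$, write
\[
A(t)=\prod_{l=1}^n(1+x_lt),\qquad|\arg x_l|\le\pi/4 .
\]

Call a real antisymmetric polynomial in $t_1,t_2,t_3$ {\it positive} if the coefficient of $t_1^{k_1}t_2^{k_2}t_3^{k_3}$ is nonnegative whenever $k_1<k_2<k_3$. Equivalently, it is a nonnegative combination of the determinants $\det(t_i^{k_l})$ with $k_1<k_2<k_3$. The Vandermonde determinant $W=\det[\,1,\ t_i,\ t_i^2\,]_{i=1}^3$ is positive. For $\phi$ as in Property 4, the Cauchy--Binet formula gives
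\[
\phi(t_1)\phi(t_2)\phi(t_3)\det(t_i^{k_l})
=\sum_{m_1<m_2<m_3}\det(\phi_{m_i-k_l})\,\det(t_i^{m_l}).
\]
Thus multiplication by $\phi(t_1)\phi(t_2)\phi(t_3)$ preserves positivity. Taking $\phi=1+t$ and separating homogeneous parts shows the same for the elementary symmetric functions $e_1,e_2,e_3$ of $t_1,t_2,t_3$.

We claim that
\[
D=\det\big[\,A(t_i),\ t_iA'(t_i),\ t_iA(t_i)\,\big]_{i=1}^3
\]
is positive. Put $E(x)=\prod_i(1+xt_i)=1+e_1x+e_2x^2+e_3x^3$. Column operations give
\[
E(x)\det\Big[\,1,\ \frac{xt_i}{1+xt_i},\ t_i\,\Big]
=\det[\,1+xt_i,\ xt_i,\ t_i+xt_i^2\,]=x^2W .
\]
Since $tA'/A=\sum_l x_lt/(1+x_lt)$, it follows that
\begin{equation}\label{D}
D=W\,A(t_1)A(t_2)A(t_3)\sum_{l=1}^n\frac{x_l^2}{E(x_l)} .
\end{equation}
A real $x_l$ contributes $x_l^2W\prod_i\phi(t_i)$ to (\ref{D}), where $\phi=A/(1+x_lt)$. This is positive. For a conjugate pair $x,\bar x$, put $u=x+\bar x>0$, $v=|x|^2$ and $\phi=A/(1+ut+vt^2)$. The pair contributes $W\prod_i\phi(t_i)$ multiplied by
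\[
x^2E(\bar x)+\bar x^2E(x)=(u^2-2v)+uv\,e_1+2v^2e_2+uv^2e_3 .
\]
Here $u^2-2v=2\re x^2\ge0$, so this contribution is positive as well. The claim follows.

For $1\le k\le n-1$, the coefficient of $t_1^{k-1}t_2^kt_3^{k+1}$ in $D$ is
\[
\det[\,A_i,\ iA_i,\ A_{i-1}\,]_{i=k-1}^{k+1}
=A_{k-1}A_kA_{k+1}\,(\rho_{k-1}-2\rho_k+\rho_{k+1}).
\]
It is nonnegative, which proves convexity. \eop

The next two lemmas compare different polynomials. The first concerns coefficients whose indices differ by two.

\hd{Lemma 1} Let $U,V$ be polynomials of degree $N$ with positive coefficients, all of whose convex combinations are Hurwitz. Then
\[
U_kV_k\ge U_{k-2}V_{k+2},\qquad 2\le k\le N-2 .
\]

\hd{Proof} Write $k=2l+e$ with $e\in\{0,1\}$, and put $f(z)=\sum_iU_{2i+e}z^i$ and $g(z)=\sum_iV_{2i+e}z^i$. These have the same degree $d$, and $1\le l\le d-1$. By Properties 2 and 3 they have a monic common interlacer $h$. Its roots are negative, so $h_0,\dots,h_{d-1}>0$.

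Interlacing implies that $h/f$ has nonnegative residues. Hence $h$ is a nonnegative combination of the polynomials $c=f/(z+r)$, where $-r$ runs over the roots of $f$. Each $c$ has only negative real roots, so Newton's inequalities give
\[
f_lc_{l-1}-f_{l-1}c_l=c_{l-1}^2-c_{l-2}c_l\ge0 .
\]
By linearity, $f_lh_{l-1}\ge f_{l-1}h_l$. In the same way, for $c=g/(z+r)$,
\[
g_lc_l-g_{l+1}c_{l-1}=r(c_l^2-c_{l-1}c_{l+1})\ge0,
\]
and so $g_lh_l\ge g_{l+1}h_{l-1}$. Together these give $f_{l-1}/f_l\le h_{l-1}/h_l\le g_l/g_{l+1}$, which is the assertion. \eop

The map $a\mapsto A$ does not take segments to segments. The second lemma shows that damping along a segment still controls the phases of the magnitude polynomials.

\hd{Lemma 2} Suppose that the segment joining $a$ and $\tilde a$ lies in $H^n_{\pi/6}$, and let $A,\tilde A$ be their magnitude polynomials. The continuous argument that vanishes at $\tau=0$ satisfies
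\[
\left|\arg\frac{A(j\tau)}{\tilde A(j\tau)}\right|<\frac{11\pi}{15},\qquad\tau\in\mathbb R .
\]

\hd{Proof} Put $\beta=5\pi/6$. In the sector $|\arg s|<\beta$, the function $a/\tilde a$ is analytic and takes no value in $(-\infty,0]$. Its principal argument
\[
\Delta(x,y)=\arg\frac{a(e^{x+jy})}{\tilde a(e^{x+jy})}
\]
is therefore harmonic for $|y|<\beta$, odd in $y$, and bounded in modulus by $\pi$. It has boundary values on $y=\beta$ except at finitely many points. For $0<y<\beta$, the Poisson formula for a strip reads
\begin{equation}\label{poisson}
\Delta(x,y)=\int_{-\infty}^\infty P_{\pi y/\beta}(u)\,\Delta(x+\beta u/\pi,\beta)\,du,
\qquad
P_\alpha(u)=\frac{\sin\alpha}{2\pi(\cosh u+\cos\alpha)} .
\end{equation}
The integral of $P_\alpha$ over $[-u_0,u_0]$ is $\frac2\pi\arctan(\tan\frac\alpha2\tanh\frac{u_0}2)$, and its total integral is $\alpha/\pi$.

Substituting $s=e^{x+3\pi j/4}$ in $A(-s^2)=a(s)a(-s)$ gives
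\[
\arg\frac{A(je^{2x})}{\tilde A(je^{2x})}=\Delta(x,3\pi/4)-\Delta(x,\pi/4).
\]
By (\ref{poisson}), this has modulus at most $\Phi=\pi\int|P_{9\pi/10}-P_{3\pi/10}|\,du$. The quotient $P_{9\pi/10}/P_{3\pi/10}$ decreases with $|u|$, from a value above one to a limit below one. So the difference of the kernels is positive exactly on some interval $(-u_0,u_0)$. With $w=\tanh(u_0/2)$, $T_1=\tan(9\pi/20)$ and $T_2=\tan(3\pi/20)$, we obtain
\[
\Phi=4(\gamma_1-\gamma_2)-\frac{3\pi}5,\qquad\gamma_i=\arctan(wT_i).
\]
Now $0<\gamma_2<\gamma_1<\pi/2$, and
\[
\sin(\gamma_1-\gamma_2)\le\frac{\sin(\gamma_1-\gamma_2)}{\sin(\gamma_1+\gamma_2)}
=\frac{T_1-T_2}{T_1+T_2}=\frac1{2\cos(3\pi/10)}=0.850\ldots<\frac{\sqrt3}2 .
\]
Thus $\Phi<4\pi/3-3\pi/5=11\pi/15$. Negative $\tau$ follow by conjugation. \eop

We can now show that the boxes meet.

\hd{Theorem 3} Let $a,\tilde a\in H^n_{\pi/8}$, and suppose that the segment joining them lies in $H^n_{\pi/6}$. Then
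\begin{equation}\label{pair}
\rho_{k-1}(a)\le\rho_{k+1}(\tilde a),\qquad1\le k\le n .
\end{equation}

\hd{Proof} The cases $k=1$ and $k=n$ are trivial. Suppose that (\ref{pair}) fails for some $k$ with $2\le k\le n-1$. A change of frequency scale preserves the hypotheses and multiplies all the ratios by the same number. We may therefore assume that
\[
\rho_{k-1}(a)>1>\rho_{k+1}(\tilde a).
\]
Put
\[
U=(2+t)A,\qquad V=(1+2t)\tilde A .
\]
Both are Hurwitz of degree $n+1$. On the imaginary axis, the argument of $(2+t)/(1+2t)$ has modulus at most $\arcsin(3/5)<\pi/4$. Lemma 2 then gives $|\arg(U/V)|<\pi$ there. Hence no convex combination of $U$ and $V$ has an imaginary root, and by continuity of the roots all these combinations are Hurwitz. By Lemma 1,
\begin{equation}\label{UV}
U_kV_k\ge U_{k-2}V_{k+2}.
\end{equation}

Let $r=\rho_{k-1}(a)>1$. By Theorem 2 there is $x\in(0,1]$ with $\rho_{k-2}(a)=r(1-x)$ and $\rho_k(a)\ge r(1+x)$. Therefore
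\begin{align}
\frac{U_k-U_{k-2}}{A_{k-2}}
&=\frac{2A_k+A_{k-1}-2A_{k-2}-A_{k-3}}{A_{k-2}}\nonumber\\
&\le\frac2{r^2(1+x)}+\frac1r-2-r(1-x)\nonumber\\
&<\frac2{1+x}-2+x=-\frac{x(1-x)}{1+x}\le0 .\label{est}
\end{align}
Next let $r=1/\rho_{k+1}(\tilde a)>1$. The second sequence of Theorem 2 gives $x\in(0,1]$ with $1/\rho_{k+2}(\tilde a)=r(1-x)$ and $1/\rho_k(\tilde a)\ge r(1+x)$. The estimate (\ref{est}) now applies without change to
\[
\frac{V_k-V_{k+2}}{\tilde A_{k+1}}
=\frac{2\tilde A_{k-1}+\tilde A_k-2\tilde A_{k+1}-\tilde A_{k+2}}{\tilde A_{k+1}} .
\]
Thus $0<U_k<U_{k-2}$ and $0<V_k<V_{k+2}$, which contradicts (\ref{UV}). \eop

\hd{Remark 1} The angle $\pi/8$ is the largest possible in Theorem 2. For $p=s^2+2\zeta s+1$, the magnitude polynomial is $t^2+\kappa t+1$ with $\kappa=4\zeta^2-2$. Convexity requires $\kappa\ge\sqrt2$, that is, $\zeta\ge\cos(\pi/8)$. The angle in Theorem 3 may not be optimal, but it cannot exceed $\pi/6$. To see this, take $a=(s+1/\varepsilon)p$ and $\tilde a=(s+\varepsilon)p$. As $\varepsilon\to0$ we have $\rho_1(a)\to1/\kappa$ and $\rho_3(\tilde a)\to\kappa$. So (\ref{pair}) fails for small $\varepsilon$ whenever $1/\sqrt2<\zeta<\sqrt3/2$.

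\section{Applications in Robust SPR Design}

We now state the main result. The full damping requirement is needed only for the polynomials that generate the family, and a weaker one suffices on the segments between them.

\hd{Theorem 4} Let $F$ be a nonempty compact subset of $H^n_{\pi/8}$. Suppose that the segment joining any two members of $F$ lies in $H^n_{\pi/6}$, which holds in particular if $F$ is convex. Then each of the intervals
\begin{equation}\label{I}
I_k=\Big[\max_{a\in F}\rho_{k-1}(a),\ \min_{a\in F}\rho_{k+1}(a)\Big]\cap(0,\infty),
\qquad1\le k\le n,
\end{equation}
is nonempty. For every choice of $\sigma_k\in I_k$ and every $a$ in the convex hull of $F$,
\[
\frac{b_{(\sigma_1,\dots,\sigma_{n-1})}}{a}\ \mbox{ is WSPR}
\qquad\mbox{and}\qquad
\frac{b_{(\sigma_1,\dots,\sigma_n)}}{a}\ \mbox{ is SPR}.
\]

\hd{Proof} The functions $\rho_1,\dots,\rho_n$ are positive and continuous on $F$. Hence the left endpoint in (\ref{I}) is finite and the right endpoint is positive. By Theorem 3 the left endpoint does not exceed the right one, so $I_k$ is nonempty. Theorem 1 gives the conclusion for $a\in F$.

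Let $b$ be either numerator. By Property 5, $\re(a/b)>0$ in the closed right half plane for each $a\in F$. This inequality passes to convex combinations. It shows that they are Hurwitz and that $\re(b/a)>0$ on the imaginary axis. \eop

\hd{Remark 2} The numbers $\sigma_k$ may be chosen independently, so Theorem 4 describes a whole box of solutions. The proof of Theorem 1 also shows that, for $a\in F$, the gain slope of each of these transfer functions lies strictly between $-20$ and $20$ dB per decade.

\medskip
For a polytope with vertex set $F$, Theorem 4 gives the following procedure.

\hd{Step 1.} Compute $|a(j\omega)|^2$ and the ratios $\rho_k(a)$ for each $a\in F$.

\hd{Step 2.} Form the intervals (\ref{I}) and choose $\sigma_k\in I_k$.

\hd{Step 3.} Form $B$ by (\ref{B}), with $m=n-1$ for WSPR or $m=n$ for SPR, and take the Hurwitz factor of $B(-s^2)$.

\medskip
Steps 1 and 2 use $O(n^2)$ arithmetic operations per vertex. The damping hypothesis need not be checked in advance. By Theorem 1, the output is valid whenever the coefficients in Step 1 are positive and the intervals in Step 2 are nonempty. Theorem 4 says that damping guarantees both.

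\hd{Example 1} Let
\begin{align*}
a_1&=(s+1)(s^2+6s+10),\\
a_2&=(s+20)(s^2+6s+10),\\
a_3&=(s+1)(s+2)(s+20).
\end{align*}
The magnitude polynomials are $t^3+17t^2+116t+100$, $t^3+416t^2+6500t+40000$ and $t^3+405t^2+2004t+1600$. Hence $I_1=(0,668/135]$ and $I_2=[80/13,17]$. The choice $\sigma=(36/13,13)$ gives $B=t^2+13t+36$ and $b=s^2+5s+6$. With $t=\omega^2$, the three functions $\re[b(j\omega)a_i(-j\omega)]$ are
\[
2t^2+28t+60,\qquad21t^2+294t+1200,\qquad18t^2+132t+240,
\]
which confirms that $b$ is a common WSPR numerator.

\medskip
It remains to show that a definite amount of damping is necessary. We say that a nonzero real polynomial $b$ {\it serves} $f$ if $f$ has no zero in the open right half plane and $\re(b/f)\ge0$ there. This relation is preserved by positive scaling. It also passes to nonzero limits of polynomials of bounded degree.

\hd{Proposition 1} Let $0<\xi<1-1/\sqrt2$, and put $p=s^2+2\xi s+1$ and $g=s(s+\xi)$.

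1) No quotient of two of $p,\ sp,\ g$ takes a value in $(-\infty,0]$ in the open sector $|\arg s|<\pi-\arccos\xi$.

2) Every polynomial that serves $p$, $sp$ and $g$ has degree three.

\hd{Proof} For $\mu\ge0$ we have
\begin{align*}
sp+\mu p&=(s+\mu)p,\\
g+\mu p&=(1+\mu)s^2+\xi(1+2\mu)s+\mu,\\
sp+\mu g&=s\,[s^2+(2\xi+\mu)s+1+\mu\xi].
\end{align*}
Each quadratic $c_2s^2+c_1s+c_0$ appearing here has nonnegative coefficients with $c_1^2\ge4\xi^2c_0c_2$. Its nonzero roots therefore lie in $S_{\arccos\xi}$. This proves 1).

Let $b$ serve the three polynomials. By Property 5, it has degree two or three, a positive leading coefficient, and no root in the open right half plane. Suppose that $b=s^2+xs+y$, so that $x,y\ge0$. With $t=\omega^2$, the conditions $\re[b(j\omega)f(-j\omega)]\ge0$ for $f=sp,\ g,\ p$ read
\[
t[(2\xi-x)t+x-2\xi y]\ge0,\qquad t[t+\xi x-y]\ge0,\qquad(y-t)(1-t)+2\xi xt\ge0 .
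\]
The first gives $x\le2\xi$, and the second gives $y\le\xi x\le2\xi^2$. At $t=\sqrt2\,\xi<\sqrt2-1$, the left side of the third is then at most
\[
(t^2-t)(1-t)+2t^3=t\,[(1+t)^2-2]<0 .
\]
This contradiction proves 2). \eop

\hd{Theorem 5} Let $0<\zeta<1-1/\sqrt2$.

1) There is a triangle in $H^3$ with damping ratio at least $\zeta$ and no common WSPR numerator.

2) For every $n\ge5$, there is a triangle in $H^n$ with damping ratio at least $\zeta$ and no common SPR numerator.

\hd{Proof} Fix $\xi$ with $\zeta<\xi<1-1/\sqrt2$, and take $p,g$ as in Proposition 1. Put $\theta=\arccos\zeta$, $\beta'=\pi-\theta$ and $\beta=\pi-\arccos\xi$, so that $\beta'<\beta$. Let $\Sigma$ be the open sector $|\arg s|<\beta'$.

Call a triple of real polynomials {\it damped} if they have no zero in $\Sigma$, are positive for $s>0$, and have arguments that differ pairwise by less than $\pi$ on $\Sigma$. Here arguments are continued from the value zero on the positive axis. At each point of $\Sigma$ the three values then lie in an open half plane bounded by a line through the origin. So every nontrivial nonnegative combination of a damped triple has its roots in $S_\theta\cup\{0\}$. By Proposition 1, the triple $(p,sp,g)$ is damped and is served by no polynomial of degree at most two.

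For 2), we join this triple to its mirror image at a distant frequency. For $0<\varepsilon<1$ let
\[
f_1=p(s/\varepsilon)\,p(\varepsilon s),\qquad f_2=sf_1,\qquad
f_3=g(s/\varepsilon)(1+s)(1+\xi\varepsilon s).
\]
The reversal $f^*(s)=s^5f(1/s)$ exchanges $f_1$ and $f_2$ and fixes $f_3$.

First, this triple is damped for small $\varepsilon$. Since $f_2/f_1=s$, only $f_3/f_1$ and $f_3/f_2$ need attention, and by reversal we may assume $|s|\le1$. With $R=g/p$,
\[
\frac{f_3}{f_1}=R(s/\varepsilon)\,(1+s)\,\frac{1+\xi\varepsilon s}{p(\varepsilon s)},
\qquad \frac{f_3}{f_2}=\frac1s\,\frac{f_3}{f_1}.
\]
The factor $(1+\xi\varepsilon s)/p(\varepsilon s)$ tends to one uniformly as $\varepsilon\to0$. By Proposition 1 and formula (\ref{poisson}), applied with the present $\beta$, the arguments of $R(z)$ and $R(z)/z$ have modulus at most $\pi\beta'/\beta<\pi$ on $\Sigma$. This settles the range $|s|\le\sqrt\varepsilon$, where $1+s$ tends to one uniformly. In the range $\sqrt\varepsilon\le|s|\le1$, the factor $R(s/\varepsilon)$ tends to one uniformly, and the arguments of $1+s$ and $(1+s)/s$ have modulus at most $\beta'<\pi$.

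Second, for small $\varepsilon$ no polynomial serves $f_1,f_2,f_3$. Suppose that $b=b_\varepsilon$ does so along a sequence $\varepsilon\to0$. By Property 5, $b$ has degree at most five and nonnegative coefficients. The polynomial $b^*$ also serves the triple, and
\[
\frac{b'(1)}{b(1)}+\frac{(b^*)'(1)}{b^*(1)}=5 .
\]
We may thus assume that $b'(1)/b(1)\le5/2$. Because the coefficients are nonnegative, $xb'(x)/b(x)$ is nondecreasing for $x>0$, so it is at most $5/2$ on $(0,1]$. Normalize the coefficient vector of $b_\varepsilon(\varepsilon s)$ to length one, and let $c\ne0$ be a subsequential limit. Then $xc'(x)\le\frac52c(x)$ for all $x>0$, so $\deg c\le2$. On the other hand,
\[
f_1(\varepsilon s)\to p,\qquad f_2(\varepsilon s)/\varepsilon\to sp,\qquad f_3(\varepsilon s)\to g .
\]
Hence $c$ serves $p$, $sp$ and $g$, contrary to Proposition 1. Fix an $\varepsilon$ for which both claims hold.

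Finally, we turn these triples into Hurwitz triangles. For 1), take $n=3$ and $(f_1,f_2,f_3)=(p,sp,g)$. For 2), take the triple just constructed and any $n\ge5$. For $0<\eta<1$ put
\[
a_i(s)=(1+\eta s)^nf_i\Big(\frac{s+\eta}{1+\eta s}\Big),\qquad i=1,2,3 .
\]
The coefficient of $s^n$ is $\eta^nf_i(1/\eta)>0$. Every root of a nontrivial nonnegative combination of the $a_i$ is either $-1/\eta$ or of the form
\[
-\frac{w+\eta}{1+\eta w}\qquad\mbox{with }-w\in S_\theta\cup\{0\}.
\]
For $w\ne0$, the arguments of $w+\eta$ and $1+\eta w$ both lie between $0$ and $\arg w$. So all these roots belong to $S_\theta$. After being made monic, the $a_i$ therefore span a triangle in $H^n_\theta$.

Suppose that this triangle had a common numerator of the stated kind along a sequence $\eta\to0$. Since $a_i\to f_i$, a limit of the normalized numerators would serve $f_1,f_2,f_3$. In case 1) it would have degree at most two. Both possibilities were excluded above, so every sufficiently small $\eta$ gives the required triangle. \eop

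Let $\zeta_*$ be the infimum of the numbers $\zeta$ such that every compact convex family of monic real polynomials of a common degree, with damping ratio at least $\zeta$, has a common SPR numerator. Theorems 4 and 5 give
\[
1-\frac1{\sqrt2}\ \le\ \zeta_*\ \le\ \cos\frac\pi8,
\]
and the same bounds hold for WSPR numerators. The exact value remains open. In particular, we do not know whether the damping ratio $1/\sqrt2$ suffices. By Remark 1, any proof below $\sqrt3/2$ would need more than the boxes of Theorem 1.

\end{document}
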